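\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tX}{\boldsymbol{\mathcal X}}
\newcommand{\tR}{\boldsymbol{\mathcal R}}
\newcommand{\tY}{\boldsymbol{\mathcal Y}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\fr}{frac}

\title[Uniform tensor recovery in nearly linear time]{On trimming at many scales and uniform low-rank tensor recovery in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

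\begin{document}

\begin{abstract}
We show that a single memory-efficient linear sketch allows stable recovery of every low-rank tensor in time nearly linear in the side length. For tensors with a fixed number $d\ge3$ of modes, side length $n$ and HOSVD rank $r$, the sketch has $(nr+r^d)\operatorname{polylog}(n)$ entries, which is optimal up to the logarithms. Storing the measurement operator, applying it to a factored tensor, and halving the recovery error each cost $n\operatorname{poly}(r,\log n)$. With face-splitting (rank-one) measurements only, the same holds with $nr^2+r^d$ measurements up to logarithms, and with $\sqrt r\,(nr+r^3)$ when $d=3$.

The recovery method is a hard thresholding iteration that trims groups of dependent measurements at decreasing thresholds. It starts from zero and uses the ordinary truncated HOSVD. Its analysis needs no restricted isometry property and no assumption on incoherence or conditioning.
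\end{abstract}
\maketitle

\section{Introduction}

A tensor with $d$ modes of length $n$ has $n^d$ entries, but if its HOSVD rank is $r$, about $nr+r^d$ numbers describe it. Data-oblivious sketching tries to realize this compression by a linear map chosen before the data is seen. For large tensors, a short sketch is only part of the goal. One must also be able to store the map, apply it, and invert it without ever handling an object of size $n^d$.

Existing guarantees are of two kinds. Streaming Tucker sketches \cite{sun,haselby25} are short and fast, but they succeed for one fixed tensor at a time. The guarantee is lost if the tensor depends on the sketch, as it does when the sketch is reused inside an iterative computation. Guarantees based on the tensor restricted isometry property (TensorRIP) are \emph{uniform}: one map serves all low-rank tensors \cite{rauhut,haselby23}. However, these maps are expensive, and the convergence proof for tensor iterative hard thresholding (TIHT) assumes more accurate low-rank fitting than the truncated HOSVD is known to provide.

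Suryanarayanan and Rebrova \cite{sr} proposed trimming as a bridge between the two. They showed that face-splitting measurements fail TensorRIP, yet about $nr+r^d$ of them preserve the norm of every low-rank tensor once the largest measurements are discarded. This does not yet give recovery. The convergence rate of their TrimTIHT method involves a quantity that trimming is not shown to control, as well as the accuracy of the fitting step. Their argument also needs independent rows, so the operator takes at least $n^2$ memory, and they ask for an extension to dependent rows.

This leads to two questions. \emph{(1) Can uniform recovery be had, as recovery of a fixed tensor can, with a nearly optimal number of measurements and with time and memory nearly linear in $n$? (2) How much of this is possible with face-splitting measurements alone?}

Our contributions are the following.
\begin{itemize}
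\item \emph{Fast measurements with dependent rows.} We construct operators that measure random combinations of fibers at several scales. Two geometric properties, which take the place of TensorRIP, hold for all low-rank tensors at once.
\item \emph{A globally convergent trimmed method.} We give an algorithm, FiberTIHT, that halves the error at each iteration under these two properties. This answers (1) positively. For (2), every guarantee is kept at the price of a factor of at most $r$ in the number of measurements, and $\sqrt r$ for three modes.
\end{itemize}

\subsection{Paper structure and roadmap}
Section~\ref{sec:prelim} collects notation, tools and related work. Section~\ref{sec:meas} constructs the operators, and Section~\ref{sec:alg} analyzes the algorithm. Together they prove the following result.

\begin{theorem}\label{thm:main}
Fix $d\ge3$, and let $n\ge4$ and $1\le r\le n$. There are random linear maps $\mathcal A:\R^{n\times\dots\times n}\to\R^m$, normalized by $\E|\mathcal A(\tX)|^2=\|\tX\|_F^2$, of the following three types:
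\begin{enumerate}
\item[(I)] a stack of two-stage modewise maps, with $m\le C(nr+r^d)\ln^{2d+3}n$;
\item[(II)] a face-splitting matrix, with $m\le C(nr^2+r^d)\ln^{2d+3}n$;
\item[(III)] for $d=3$, a face-splitting matrix, with $m\le C\sqrt r\,(nr+r^3)\ln^{9}n$.
\end{enumerate}
For each of them, the following holds with probability at least $1-C/n$. For \emph{all} tensors $\tX$ of HOSVD rank at most $(r,\dots,r)$ and \emph{all} $e\in\R^m$, the iterates of FiberTIHT on the input $\mathcal A(\tX)+e$ satisfy
\[
\|\tX^t-\tX\|_F\le 2^{-t}\|\tX\|_F+C(\ln n)\,|e|,\qquad t\ge0 .
\]
Here $|\cdot|$ is the Euclidean norm and $C$ depends only on $d$. Storing $\mathcal A$, and applying it to a rank-$r$ tensor in factored form, cost $n(r\ln n)^{O(d)}$. For any $\zeta\in(0,1/2)$, an iteration can be carried out in $n(r\ln n)^{O(d)}\ln(1/\zeta)$ operations by a randomized routine that fails with probability at most $\zeta$ on every input.
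\end{theorem}

The tensors of rank $(r,\dots,r)$ form a manifold of dimension $r^d+dr(n-r)$, which is of order $nr+r^d$. So the count in (I) is optimal up to logarithms. The dependence of the running time on $n$ is optimal in the same sense, since the output has at least $n$ entries. A tensor of CP rank $r$ has HOSVD rank at most $(r,\dots,r)$, so it is covered too, and is returned in Tucker form.

The idea behind (I) is the following. We measure a vector $\tX_{(i)}w$, a random combination of the mode-$i$ fibers, with $\ell$ random rows. Consider a part $Z$ of the unfolding $\tX_{(i)}$ that has $h$ comparable singular values. Locating its column space takes $\ell\approx h$. On the other hand, $|Zw|$ concentrates at the rate $e^{-ch}$, so about $(nr+r^d)/h$ vectors $w$ suffice for a union bound over all such $Z$. Each dyadic value of $h$ therefore costs about $nr+r^d$ measurements. Two difficulties remain. With so few vectors $w$, the leading singular directions of $\tX_{(i)}$ can produce very large measurements that hide $Z$. Also, our fast maps can distort a few of the measurements badly, and which ones depends on the tensor. Trimming at decreasing thresholds handles both.

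\section{Preliminaries and Related Work}\label{sec:prelim}

We write $\|\cdot\|_2$ for the operator norm, $\sigma_l$ for the $l$-th largest singular value, and $P_U$ for the orthogonal projection onto $U$. For a family indexed by $j\in[J]$, $\avg_j$ is the average over $j$, and $\fr_j(\cdot)$ is the fraction of indices with a given property. We put $\lambda=\ln n$. The constants $C,c>0$ may change from line to line and depend only on $d$, unless stated otherwise. Costs are counted in real arithmetic, with dense factorizations at their usual cubic cost.

\subsection{Tensor preliminaries}
The unfolding $\tX_{(i)}\in\R^{n\times n^{d-1}}$ has the mode-$i$ fibers of $\tX$ as its columns, and $(\tX\times_iP)_{(i)}=P\tX_{(i)}$. Let $\cT_s$ be the set of tensors of HOSVD rank at most $(s,\dots,s)$, that is, those lying in some $U_1\otimes\dots\otimes U_d$ with all $\dim U_i\le s$. A \emph{face-splitting} matrix is one whose rows are Kronecker products of $d$ vectors.

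The truncated HOSVD \cite{lathauwer} satisfies $\|\tY-\mathrm{HOSVD}_r(\tY)\|_F\le\sqrt d\,\|\tY-\tX\|_F$ for all $\tX\in\cT_r$. Hence
\begin{equation}\label{eq:hosvd}
\|\mathrm{HOSVD}_r(\tY)-\tX\|_F\le(1+\sqrt d)\,\|\tY-\tX\|_F .
\end{equation}

\subsection{Probabilistic and algorithmic tools}
We use the following known facts.
\begin{enumerate}
\item[(F1)] The unit-norm tensors with $q$ modes and HOSVD rank at most $(s,\dots,s)$ have an $\epsilon$-net of log-cardinality at most $(s^q+qns)\ln(3(q+1)/\epsilon)$ \cite{rauhut}. So, for fixed $a$ and $q$, any set of such tensors of norm at most one contains an $n^{-a}$-net of itself of log-cardinality $O((ns+s^q)\lambda)$.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$. Also $\operatorname{Var}f\le\E|\nabla f|^2$. The singular values of an $\ell\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt\ell$ with probability at least $1-2e^{-u^2/2}$. See \cite{blm,vershynin}.
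\item[(F3)] For $n\times n$ matrices $M_l$ and independent standard Gaussians $\gamma_l$, we have $\E\|\sum\gamma_lM_l\|_2\le\sqrt{2v\ln(2n)}$, where $v=\max\{\|\sum M_lM_l^T\|_2,\|\sum M_l^TM_l\|_2\}$ \cite[Theorem 4.1.1]{tropp}.
\item[(F4)] Draw $m\ge Cs\ln^4M$ independent uniform rows of the $M\times M$ Walsh--Hadamard matrix with entries $\pm1$. With probability at least $1-M^{-\ln^3M}$, any $s$ columns of the result form a matrix of squared operator norm at most $3m/2$ \cite[Theorem 12.31]{fr}.
\item[(F5)] Let $Q\in\R^{n\times J}$, $J\ge n$ and $s\ge2$. Randomized subspace iteration uses $O(s\ln(n/\zeta))$ products with $Q$ and $Q^T$. With probability at least $1-\zeta$, it returns a subspace $U$ with $\dim U\le2s$ and $\|(I-P_U)Q\|_2\le2\sigma_{s+1}(Q)$. This follows from \cite[Theorems 9.2 and 10.5]{hmt} and Markov's inequality. (If $2s\ge n$, take $U=\R^n$.)
\end{enumerate}

\subsection{Low-rank tensor recovery}
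About $nr+r^d$ dense Gaussian measurements determine all tensors in $\cT_r$ \cite{rauhut}. The convex program of \cite{mu} uses $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ of them, and \cite{luo} gives evidence of a computational barrier near $n^{d/2}$ for this ensemble. Riemannian methods are analyzed under TensorRIP in \cite{cai}, which reports a count of $O(nr^2+r^{d+1})$, and recently in \cite{zhou}, which proves local convergence for modewise maps.

Among structured maps, the sketches of \cite{sun,haselby25} recover a fixed tensor. The separable measurements of Shah, Rao and Tang \cite{shah} recover tensors of low CP rank under a nondegeneracy condition. Chen and Meka \cite{chenmeka} use a filtered spectral method to learn a fixed nondegenerate low-rank polynomial from a number of samples nearly linear in $n$. Forbes and Shpilka \cite{forbes} give explicit rank-one measurements, linear in $n$ in number, that recover every tensor of small CP rank. Their decoder is algebraic, takes time polynomial in $n^d$, and is not known to be stable. For sparse vectors, uniform recovery in sublinear time is well developed \cite{gstv,porat}. To our knowledge, no earlier scheme for tensors with $d\ge3$ modes is uniform, stable, and decodable in time nearly linear in $n$.

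Several of our ingredients come from earlier work. Trimming according to the current residual is taken from \cite{sr}. Finding the factor spaces first and the core second follows \cite{sun,haselby25}, and two-stage modewise maps appear in \cite{haselby23}. Estimating a subspace from separately compressed columns is studied in \cite{aks,nayer}. Our fast maps are close to those of \cite{ailon}, and we use restricted isometry as an uncertainty principle as in \cite{lv}. The weights in Algorithm~\ref{alg:core} are computed by matrix multiplicative weights \cite{arora}, as in robust mean estimation \cite{dhl}.

\section{Fiber measurements and their geometry}\label{sec:meas}

\subsection{Fiber measurements}\label{sec:construct}
Let $k=\lceil r^4\lambda^{30}\rceil$, and let $\cD=\{1,2,4,\dots\}\cap[1,2r]$ be the set of \emph{scales}. Let $M$ be the least power of two with $M\ge kJ$ for all the group sizes $J$ below. Let $F\in\{\pm1\}^{M\times n}$ consist of $n$ distinct, uniformly random columns of the Walsh--Hadamard matrix, so that $F^TF=MI$. Given $F$, all further random choices are independent.

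A \emph{block} is a $k\times n$ matrix $S$ whose rows are independent uniform rows of $F/\sqrt k$. A \emph{probe} of order $q$ is a vector
\[
w=(S_1^T\otimes\dots\otimes S_q^T)\,g\in\R^{n^q}
\]
built from $q$ blocks. It is \emph{dense} if $g$ is standard Gaussian in $\R^{k^q}$. It is a \emph{product} probe if $g=g_1\otimes\dots\otimes g_q$ with standard Gaussian $g_l\in\R^k$.

A \emph{fiber measurement} of length $\ell$ in mode $i$ is the map
\[
\tX\mapsto A\tX_{(i)}w\in\R^\ell,\qquad A=GS,
\]
where $w$ is a probe of order $d-1$, $S$ is a block, and $G\in\R^{\ell\times k}$ has independent $N(0,1/\ell)$ entries. So $\tX$ is first compressed modewise to size $k\times\dots\times k$, and a small map is applied to the result. If $w$ is a product probe, all $\ell$ scalar measurements have rank one.

Each design has one \emph{core group}, which records $\langle a_j,\tX\rangle$ for $J=\lceil(nr+r^d)\lambda^{2d+2}\rceil$ product probes $a_j$ of order $d$. For each mode $i$ and scale $h\in\cD$, it also has a \emph{fiber group} of $J$ fiber measurements $(A_j,w_j)$:
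\[
\begin{array}{c|c|c|c}
\text{design}&\text{probes}&\ell&J\\\hline
\text{(I)}&\text{dense}&\lceil h\lambda^5\rceil&\lceil(nr+r^d)\lambda^3/h\rceil\\
\text{(II)}&\text{product}&\lceil2r\lambda^5\rceil&\lceil(nr+r^{d-1})\lambda^3\rceil\\
\text{(III)}&\text{product}&\lceil h\lambda^5\rceil&\lceil(nr+r^3)\lambda^4/\sqrt h\rceil
\end{array}
\]
In design (II), one group per mode serves all scales. Summing $J\ell$ over the groups gives the values of $m$ in Theorem~\ref{thm:main}. Every group has $J\ge n$, and every fiber group has
\begin{equation}\label{eq:sizes}
h\lambda^5\le\ell\le k,\qquad J\ell\ge(nr+r^d)\lambda^8 .
\end{equation}
The operator $\mathcal A$ stacks the groups, each divided by $\sqrt{J\Gamma}$, where $\Gamma\le C\lambda$ is the number of groups. Since $\E S^TS=I$, we get $\E|\mathcal A(\tX)|^2=\|\tX\|_F^2$. Until the proof of Theorem~\ref{thm:main}, we work with the unscaled measurements.

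\subsection{Two substitutes for the RIP}
Fix the constants
\[
\alpha=10^{-3}3^{-d},\qquad\tau=10^3\alpha^{-4},\qquad\beta=\tau^{-3}.
\]
Let $\cZ(q,s)$ be the set of matrices $Z$ with $n^q$ columns and $\|Z\|_F\le1$ whose rows all lie in one space $U_1\otimes\dots\otimes U_q$ with $\dim U_l\le s$. Let
\[
\cZ_h=\{\tY_{(1)}:\ \tY\in\cT_{2r},\ \|\tY\|_F\le1,\ \|\tY_{(1)}\|_2^2\le2/h\}\subset\cZ(d-1,2r).
\]
Using another mode in this definition gives the same set.

\begin{definition}[Regular probes]
Vectors $w_1,\dots,w_J$ are \emph{regular} on a set $\cZ$ if every $Z\in\cZ$ satisfies
\[
\fr_j(|Zw_j|>\tau)\le\beta,\qquad\text{and}\qquad\fr_j(|Zw_j|\ge\alpha)\ge\alpha\ \text{ if }\|Z\|_F=1 .
\]
\end{definition}

\begin{definition}[Embedding on average]\label{def:emb}
A fiber group in mode $i$ is an \emph{$(s,\eta)$-embedding} if the following holds for all $W\in\R^{n\times s}$ with $\|W\|_2\le1$ and all $\tY\in\cT_{2r}$ with $\|\tY\|_F\le1$. Put
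\[
v_j=\tY_{(i)}w_j,\qquad B_j=\Big[W,\ \frac{v_j}{\max\{1,|v_j|\}}\Big],\qquad\Delta_j=\|B_j^T(A_j^TA_j-I)B_j\|_2 .
\]
Then $\avg_j\Delta_j\le\eta$.
\end{definition}

For a constant $c_0\in(0,1)$ to be chosen in Section~\ref{sec:alg}, put
\[
\eta=c_0/\lambda,\quad N=\lceil5d\log_2n\rceil,\quad h'=\lceil h/\eta\rceil,\quad s_h=2(N+1)h',\quad s_*=\sum_{h\in\cD}s_h .
\]

\begin{assumption}\label{ass}
The core probes are regular on $\cZ(d,s_*)$. For each mode and each $h\in\cD$, the fiber group is an $(s_h,\eta)$-embedding, and its probes are regular on $\cZ_h$ and have norm at most $n^{5d}$.
\end{assumption}

\begin{theorem}\label{thm:geometry}
For every $c_0\in(0,1)$, each of the designs (I)--(III) satisfies Assumption~\ref{ass} with probability at least $1-C/n$, where $C$ depends on $d$ and $c_0$.
\end{theorem}

In the rest of this section, constants may also depend on $c_0$, and we may assume that $n$ is large. Thus $s_h\le Ch\lambda^2$, $s_*\le Cr\lambda^2$, $k\le n^5$ and $M\le n^C$. ``With high probability'' means with probability at least $1-Cn^{-2}$. Every block has $\|S\|_F=\sqrt n$. So, by (F2), with high probability all probes and all matrices $G$ satisfy
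\begin{equation}\label{eq:crude}
|w|\le(2\sqrt{kn})^d\le n^{5d},\qquad\|G\|_2^2\le9k/\ell .
\end{equation}
On this event, the quantities to which we apply net arguments are $n^C$-Lipschitz. Passing from an $n^{-a}$-net, with $a$ a large constant, to the whole set then changes them by at most $1/n$.

\subsection{Uniform geometry preservation}
We first show that every low-dimensional subspace is embedded by most blocks.

\begin{lemma}\label{lem:blocks}
Let $S_1,\dots,S_J$ be the blocks used by one group in one mode, and let $\delta_j(U)=\|P_U(S_j^TS_j-I)P_U\|_2$. There is $K\le C\lambda^4$ such that, with high probability, all unit vectors $x$ and all subspaces $U$ satisfy
\begin{equation}\label{eq:blocks}
\sum_j(|S_jx|^2-K)_+\le\frac{Cn\lambda}{k},\qquad\avg_j\delta_j(U)\le\frac{C\dim U}{r^2\lambda^{10}} .
\end{equation}
\end{lemma}

\begin{proof}
Generate the columns of $F$ as the first $n$ distinct terms of an independent uniform sequence. They occur among the first $2n$ terms, except with probability $\binom{2n}{n}(2n/M)^n\le2^{-n}$. Apply (F4) to these $2n$ terms with $s=\lfloor cn/\lambda^4\rfloor$. It shows that any $s$ rows of $F$ form a matrix of squared operator norm at most $3n$. So, for a unit vector $x$, the $s$ largest entries of $Fx$ have squared sum at most $3n$, and the others have square at most $K:=3n/s$. Hence
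\begin{equation}\label{eq:flat}
\sum_{l=1}^M\big((Fx)_l^2-K\big)_+\le3n .
\end{equation}

Write $|S_jx|^2=p_j+p_j'$, where $p_j$ is the average of $\min\{(Fx)_l^2,K\}$ over the $k$ rows sampled for $S_j$. Since $Jk\le M$, with high probability no row of $F$ is sampled more than $C\lambda$ times. Then $\sum_jp_j'\le Cn\lambda/k$ by \eqref{eq:flat}. This proves the first bound.

For fixed $x$, we have $1-3n/M\le\E p_j\le1$ and $\operatorname{Var}p_j\le K/k$. So $\avg_j|p_j-1|$ has mean at most $3/k+\sqrt{K/k}$. Resampling one row changes it by at most $K/(Jk)$. By the bounded differences inequality, it exceeds its mean by $\lambda^5/\sqrt k$ with probability at most $\exp(-2J\lambda^{10}/K^2)\le\exp(-cn\lambda^2)$. It is also $2\sqrt{Kn}$-Lipschitz in $x$. A union bound over an $n^{-5}$-net of the sphere, together with the bound on $\sum p_j'$, gives
\[
\avg_j\big||S_jx|^2-|x|^2\big|\le\epsilon|x|^2\quad\text{for all }x,\qquad\epsilon=\frac{C\lambda^5}{\sqrt k}\le\frac{C}{r^2\lambda^{10}} .
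\]
By polarization, $\avg_j|x^T(S_j^TS_j-I)y|\le\epsilon|x||y|$. Now take $x,y$ to be independent standard Gaussian vectors in $U$, and use $\E|x^THy|\ge\frac2\pi\|P_UHP_U\|_F$. This gives $\avg_j\delta_j(U)\le2\epsilon\dim U$.
\end{proof}

From now on we condition on the blocks and assume \eqref{eq:blocks}. Only Gaussian randomness remains.

\begin{lemma}\label{lem:reg}
\emph{(a)} Let $q\le d$ and $s\le Cr\lambda^2$. With high probability, $J\ge(ns+s^q)\lambda^{3/2}$ product probes of order $q$ satisfy, for all $Z\in\cZ(q,s)$,
\[
\fr_j(|Zw_j|>\tau/4)\le\beta/4,\qquad\text{and}\qquad\fr_j(|Zw_j|\ge4\alpha)\ge4\alpha\ \text{ if }\|Z\|_F=1 .
\]
\emph{(b)} With high probability, $J\ge(nr+r^d)\lambda^3/h$ dense probes of order $d-1$ are regular on $\cZ_h$.
\end{lemma}

\begin{proof}
Fix $Z$ with rows in $U_1\otimes\dots\otimes U_q$. Write $Zw_j=Z_jg_j$, where $Z_j=Z(S_{j,1}^T\otimes\dots\otimes S_{j,q}^T)$, and put $f_j=|Zw_j|$. Call $j$ good if each $S_{j,l}$ has distortion $\delta_j(U_l)\le1/(10d)$. By \eqref{eq:blocks}, all but a fraction $C\lambda^{-8}$ of the indices are good. For these,
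\[
0.9\,ZZ^T\preceq Z_jZ_j^T\preceq1.2\,ZZ^T .
\]
For both kinds of probe, $\E f_j^2=\|Z_j\|_F^2$ and $\E f_j^4\le3^d\|Z_j\|_F^4$. The latter follows from the Gaussian fourth moment and Minkowski's inequality, one factor at a time.

Let $\phi(x)=\min\{1,(x-\tau/32)_+\}$ and $\psi(x)=\min\{1,4(x-1/2)_+\}$. For good $j$, the Markov and Paley--Zygmund inequalities give
\[
\E\phi(f_j)\le2\cdot3^d(32/\tau)^4\le\beta/16,\qquad\E\psi(f_j)\ge\Pb(f_j\ge3/4)\ge3^{-d}/16\ \text{ if }\|Z\|_F=1 .
\]
Consider the probability that $\avg_j1_{\rm good}\,\phi(f_j)$ or $\avg_j1_{\rm good}\,\psi(f_j)$ deviates from its mean by $\beta/32$. For product probes it is at most $4e^{-cJ}$, by Hoeffding's inequality. For dense probes and $Z\in\cZ_h$, both averages are $C/\sqrt{Jh}$-Lipschitz functions of $(g_1,\dots,g_J)$. So the probability is at most $4e^{-cJh}$.

In case (b), apply (F1) to $\cZ_h$ and to its unit-norm elements. In case (a), apply it in the same way to the matrices in $\cZ(q,s)$ with \emph{one row}. In both cases the union bound succeeds. We conclude that all these matrices satisfy
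\begin{equation}\label{eq:scalar}
\fr_j(f_j>\tau/28)\le\beta/8,\qquad\fr_j(f_j\ge1/2)\ge3^{-d}/20=50\alpha\ \text{ if }\|Z\|_F=1 .
\end{equation}
This proves (b).

To finish (a), take any $Z\in\cZ(q,s)$ and an independent standard Gaussian vector $\gamma$. We apply \eqref{eq:scalar} to multiples of the row $\gamma^TZ$. If $|Zw_j|>\tau/4$, then with probability at least $1/2$ we have both $|\gamma^TZw_j|>\tau/8$ and $|Z^T\gamma|\le3.5$. Averaging over $j$ gives $\frac12\fr_j(|Zw_j|>\tau/4)\le\beta/8$. If $\|Z\|_F=1$, then $|Z^T\gamma|\ge1/2$ with probability at least $3/16$, by Paley--Zygmund. Therefore
\[
9\alpha\le\avg_j\Pb(|\gamma^TZw_j|\ge1/4)\le\fr_j(|Zw_j|\ge4\alpha)+256\alpha^2,
\]
where the last step is Chebyshev's inequality. Since $256\alpha<1$, the claim follows.
\end{proof}

For a product probe, $|Zw|$ need not concentrate even when $\|Z\|_2$ is small. With three modes, however, it does concentrate once about $\sqrt h$ coordinates of each factor are fixed. This is the source of the saving in design (III).

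\begin{lemma}\label{lem:three}
Let $d=3$ and $h\in\cD$. With high probability, $J\ge(nr+r^3)\lambda^4/\sqrt h$ product probes $w_j=x_j\otimes y_j$ are regular on $\cZ_h$.
\end{lemma}

\begin{proof}
If $h<\lambda^4$, this follows from Lemma~\ref{lem:reg}(a) with $s=2r$. So assume $h\ge\lambda^4$, and let $s=\lceil\sqrt h\rceil$.

Fix $Z=\tY_{(1)}\in\cZ_h$. Split $x=x'+x''$, where $x'$ is the projection onto the $s$ leading left singular vectors of $\tY_{(2)}$. Split $y=y'+y''$ in the same way using $\tY_{(3)}$. This divides $\tY$ into four orthogonal pieces. Let $f(x,y)=|Z(x\otimes y)|$, and let $\bar f(x,y)^2$ be the mean of $f^2$ over standard Gaussian $x'',y''$, with $x',y'$ fixed. Then
\begin{equation}\label{eq:fbar}
\bar f(x,y)^2=|Z_{00}(x\otimes y)|^2+|Z_{01}x|^2+|Z_{10}y|^2+\|Z_{11}\|_F^2 .
\end{equation}
Here the $Z_{ab}$ are unfoldings of the four pieces, with $Z_{00}\in\cZ(2,s)$ and $Z_{01},Z_{10}\in\cZ(1,s)$.

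\textbf{Step 1: standard Gaussian factors.} We claim that, for independent standard Gaussian $x,y$,
\begin{equation}\label{eq:cond}
\Pb(|f-\bar f|>\alpha/4)\le C\exp(-c\sqrt h/\lambda).
\end{equation}
Let $L(y)$ be the operator norm of $x\mapsto Z(x''\otimes y)$, and let $L'(x)$ be that of $y\mapsto Z(x\otimes y'')$. Both are seminorms with Lipschitz constant at most $\|Z\|_2\le\sqrt{2/h}$. The matrix defining $L(y)$ is a Gaussian series. Its parameter $v$ in (F3) is at most
\[
\max\{\|\tY_{(1)}\|_2^2,\ \sigma_{s+1}(\tY_{(2)})^2\}\le2/\sqrt h ,
\]
and the same bound holds for $L'$. Put $\kappa=C\sqrt\lambda\,h^{-1/4}$. By (F2), (F3) and Jensen's inequality, each of $L(y')$, $L(y'')$, $L'(x')$, $L'(x'')$ has second moment at most $\kappa^2$, and exceeds $\kappa$ with probability at most $e^{-\sqrt h}$.

Condition on $x',y'$ with $L'(x'),L(y')\le\kappa$. When $L(y'')\le\kappa$, the function $f$ is $2\kappa$-Lipschitz in $x''$. Its mean over $x''$ is Lipschitz in $y''$ with constant $\E_{x''}L'(x)\le2\kappa$. Two applications of (F2) show that $f$ is within $\alpha/8$ of its conditional mean, except with probability $e^{-\sqrt h}+4e^{-c/\kappa^2}$. The conditional variance of $f$ is at most $\E[L(y)^2+L'(x)^2\mid x',y']\le8\kappa^2$. So the conditional mean is within $3\kappa\le C\lambda^{-1/2}$ of $\bar f$. This proves \eqref{eq:cond}.

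\textbf{Step 2: the actual factors.} Let $U_2,U_3$ be the column spaces of $\tY_{(2)},\tY_{(3)}$. Both $f$ and $\bar f$ depend only on $P_{U_2}x$ and $P_{U_3}y$. By \eqref{eq:blocks}, for all but a fraction $C/\lambda$ of the indices, the two blocks have distortion at most $1/(r\lambda^7)$ on these spaces. For such $j$, we can write $P_{U_2}x_j=\Sigma\tilde x$ with $\tilde x$ standard Gaussian in $U_2$ and $\|\Sigma-I\|_2\le1/(r\lambda^7)$. Define $\tilde y$ likewise. Except with probability $2e^{-r}$, both $|\tilde x|$ and $|\tilde y|$ are at most $3\sqrt r$. In that case, replacing $(x_j,y_j)$ by $(\tilde x,\tilde y)$ changes $f$ and $\bar f$ by at most $C\lambda^{-7}$.

So, independently over these $j$, we have $|f(x_j,y_j)-\bar f(x_j,y_j)|>\alpha/2$ with probability at most $\theta=C\exp(-c\sqrt h/\lambda)$. This happens for more than $\beta J/8$ of them with probability at most $2^J\theta^{\beta J/8}\le\exp(-cJ\sqrt h/\lambda)$. Since $J\sqrt h/\lambda\ge(nr+r^3)\lambda^3$, we can take a union bound over the nets that (F1) gives for $\cZ_h$ and its unit-norm elements. All net points then satisfy
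\[
\fr_j\big(|f(x_j,y_j)-\bar f(x_j,y_j)|>\alpha/2\big)\le\beta/4 .
\]

\textbf{Step 3: the function $\bar f$.} Since $h\le2r$, we have $ns+s^2\le Cnr/\sqrt h$. So Lemma~\ref{lem:reg}(a) applies, with this $s$, to $(x_j\otimes y_j)$, to $(x_j)$ and to $(y_j)$. By \eqref{eq:fbar}, $\bar f\le\tau/2$ outside a fraction $3\beta/4$ of the indices. If $\|Z\|_F=1$, one of the four pieces has norm at least $1/2$, so $\bar f\ge2\alpha$ on a fraction at least $4\alpha$. By Step 2, each net point has $f\le\tau-1$ outside a fraction $\beta$. Each unit-norm net point has $f\ge3\alpha/2$ on a fraction at least $3\alpha$. Passing from the nets to $\cZ_h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:emb}
With high probability, a fiber group satisfying \eqref{eq:sizes} is an $(s_h,\eta)$-embedding.
\end{lemma}

\begin{proof}
\textbf{Step 1: small sets of indices.} We claim that, with high probability,
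\begin{equation}\label{eq:small}
\sum_{j\in E}|A_jx|^2\le C\lambda^4\Big(\frac n\ell+\#E\Big)\quad\text{for all }E\subset[J]\text{ and all unit }x .
\end{equation}
For fixed $x$, write $|A_jx|^2=|S_jx|^2\chi_j/\ell$. The $\chi_j$ are independent chi-square variables with $\ell$ degrees of freedom, and $\chi_j\le9k$ on the event \eqref{eq:crude}. By \eqref{eq:blocks}, the sum in \eqref{eq:small} is at most
\[
\frac K\ell\sum_{j\in E}\chi_j+\frac{Cn\lambda}{\ell}.
\]
By (F2), $\sum_{j\in E}\chi_j\le C(n+\ell\,\#E)$ except with probability $e^{-3n-\ell\#E}$. Take a union bound over a $1/2$-net of the sphere with at most $5^n$ points, and over all $E$, using $\ell\ge2\ln J$. An operator norm is at most twice its maximum on such a net, so \eqref{eq:small} follows.

\textbf{Step 2: a fixed pair.} Fix $W$ and $\tY$ as in Definition~\ref{def:emb}. Let $U$ be the sum of the column spaces of $W$ and $\tY_{(i)}$. Then $\dim U\le Cr\lambda^2$, each $B_j$ has its columns in $U$, and $\|B_j\|_2^2\le2$. Let $E=\{j:\delta_j(U)>1\}$. By \eqref{eq:blocks},
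\[
\#E/J\le\avg_j\delta_j(U)\le C/(r\lambda^8).
\]
Summing \eqref{eq:small} over an orthonormal basis of $U$ and using \eqref{eq:sizes}, we get
\[
\frac1J\sum_{j\in E}\Delta_j\le\frac2J\sum_{j\in E}\big(1+\|A_jP_U\|_F^2\big)\le Cr\lambda^6\Big(\frac n{J\ell}+\frac{\#E}J\Big)\le C\lambda^{-2}.
\]

Let $\theta_j$ be the maximum of $\big||G_ju|-1\big|$ over unit vectors $u$ in the range of $S_jB_j$. For $j\notin E$,
\[
\Delta_j\le2\delta_j(U)+4(2\theta_j+\theta_j^2).
\]
Condition on the probes, which are independent of the $G_j$. By (F2), $\E\theta_j^2\le C(s_h+1)/\ell\le C\lambda^{-3}$. Moreover, $(\avg_j\theta_j^2)^{1/2}$ is a $(J\ell)^{-1/2}$-Lipschitz function of the underlying standard Gaussian entries. Except with probability
\[
\exp\big(-J\ell/(2\lambda^4)\big)\le\exp\big(-(nr+r^d)\lambda^4/2\big),
\]
it is therefore at most $C\lambda^{-3/2}$. In that case $\avg_j\Delta_j\le C\lambda^{-3/2}\le\eta/2$.

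The pairs $(W,\tY)$ have an $n^{-a}$-net of log-cardinality at most $C(nr\lambda^2+r^d)\lambda$. A union bound over it finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Lemma~\ref{lem:reg}(a) gives regularity for the core group, with $(q,s)=(d,s_*)$, and for design (II), with $(q,s)=(d-1,2r)$. Lemmas~\ref{lem:reg}(b) and \ref{lem:three} give it for designs (I) and (III). The remaining conditions are Lemma~\ref{lem:emb} and \eqref{eq:crude}. Take a union bound over the $O(\lambda)$ groups.
\end{proof}

\section{Iterative hard thresholding with multiscale trimming}\label{sec:alg}

\subsection{Algorithms}
By linearity, at each iteration we know the noisy measurements of the residual $\tR=\tX-\tX^t\in\cT_{2r}$. We replace the gradient step of TIHT with an estimate of $\tR$ that is built in two stages.

\textbf{Factor spaces.} Algorithm~\ref{alg:span} works on one fiber group. Each round removes the part of the data explained by the directions found so far, and discards the fiber measurements that are still large. It then adds the leading directions of what is left.

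\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{TrimSpan}\label{alg:span}
\KwIn{a fiber group $(A_j,w_j)_{j\in[J]}$, its scale $h$, and data $y_j\in\R^\ell$}
$U\gets\{0\}$\;
\For{$T=2^N\cdot4\tau,\ 2^{N-1}\cdot4\tau,\ \dots,\ 4\tau$}{
$\tilde z_j\gets$ the component of $y_j$ orthogonal to $A_jU$, for each $j$\;
$z_j\gets\tilde z_j$ if $|\tilde z_j|\le2T$, and $z_j\gets0$ otherwise\tcp*{trimming}
$Q\gets J^{-1/2}[A_1^Tz_1,\dots,A_J^Tz_J]$\tcp*{kept implicit}
find $U'$ with $\dim U'\le2h'$ and $\|(I-P_{U'})Q\|_2\le2\sigma_{h'+1}(Q)$\;
$U\gets U+U'$\;}
\KwOut{$U$, of dimension at most $s_h$}
\end{algorithm}

\textbf{Core.} Algorithm~\ref{alg:core} fits the core by least absolute deviations. The factor spaces depend on the probes, so a few probes may be strongly aligned with them. We first reduce the weight of those probes.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{TrimCore}\label{alg:core}
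\KwIn{$\mathcal L=U_1\otimes\dots\otimes U_d$, identified isometrically with $\R^p$; core data $y_j\in\R$; accuracy $\varepsilon$}
\lIf{$p=0$}{\Return $0$}
$f_j\gets P_{\mathcal L}a_j\in\R^p$; \quad $H\gets0\in\R^{p\times p}$; \quad $l_0\gets\lceil p\ln(2p)\rceil$\;
\For{$l=1,\dots,l_0$}{
$\Sigma\gets e^H/\operatorname{tr}e^H$; \quad $E_l\gets\{j:|f_j|^2\le\tau^2p,\ f_j^T\Sigma f_j\le\tau^2\}$\;
$H\gets H+(J\tau^2p)^{-1}\sum_{j\in E_l}f_jf_j^T$\;}
$\omega_j\gets\#\{l:j\in E_l\}/l_0$\;
\KwOut{$\hat u\in\mathcal L$ with $|\hat u|\le1$ that minimizes $\Phi(u)=\avg_j\omega_j|y_j-\langle f_j,u\rangle|$ over $|u|\le1$ up to an additive error $\varepsilon$}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{FiberTIHT}\label{alg:main}
\KwIn{the measurements of $\tX$ in all groups, and the rank $r$}
$\tX^0\gets0$\;
\For{$t=0,1,2,\dots$}{
in each group, subtract the measurements of $\tX^t$ from the input to get $(y_j)$\;
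$\rho\gets\frac2\alpha\min\{u\ge0:\fr_j(|y_j|>u)\le\alpha/2\}$, computed in the core group\;
\eIf{$\rho=0$}{$\hat\tR\gets0$\;}{
$U_{i,h}\gets$ TrimSpan on the group $(i,h)$ with data $y_j/\rho$, for all $i\in[d]$, $h\in\cD$\;
$U_i\gets\sum_{h\in\cD}U_{i,h}$, for all $i\in[d]$\;
$\hat\tR\gets\rho\hat u$, where $\hat u$ is the output of TrimCore on $U_1\otimes\dots\otimes U_d$ with data $y_j/\rho$\;}
$\tX^{t+1}\gets\mathrm{HOSVD}_r(\tX^t+\hat\tR)$\;}
\end{algorithm}

\subsection{Computational costs}\label{sec:cost}
The numbers $M$ and $J$ are at most $n(r\lambda)^{O(d)}$. The numbers $k^d$, $\ell$, $s_*$ and $p\le s_*^d$ are at most $(r\lambda)^{O(d)}$. We store the column indices of $F$, the row indices of the blocks, and the Gaussian variables, which takes $n(r\lambda)^{O(d)}$ memory.

One fast Walsh--Hadamard transform gives $Fx$, and hence $S_jx$ for all blocks at once. Sums $\sum_jS_j^Tu_j$ are computed in the same way. To measure a tensor in Tucker form, we transform each column of its factors and then spend $(r\lambda)^{O(d)}$ operations per index $j$. The same bound covers lines 3--4 of Algorithm~\ref{alg:span}, and each product with $Q$ or $Q^T$. Line 6 is carried out by (F5), and it is the only randomized step of the decoder. An exact SVD would make the decoder deterministic, still in polynomial time.

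The loop in Algorithm~\ref{alg:core} costs $Jp^{O(1)}$. By \eqref{eq:weights} below, $\Phi$ is convex and $2\tau$-Lipschitz, so $O(\tau^2/\varepsilon^2)$ projected subgradient steps suffice. Finally, $\tX^t+\hat\tR$ is held in Tucker form, and its truncated HOSVD needs only $d$ thin QR factorizations and the HOSVD of a small core. Altogether, an iteration costs $n(r\lambda)^{O(d)}\ln(1/\zeta)$.

\subsection{Analysis of FiberTIHT}
Let $e_j$ be the error in the $j$-th measurement of a group. We say that the noise has \emph{level $\nu$} if, in every group, one can mark at most $\eta J$ indices as corrupted so that
\[
\frac1J\sum_{j\text{ not corrupted}}|e_j|^2\le\nu^2 .
\]

\begin{theorem}[Analysis of FiberTIHT]\label{thm:alg}
There are $\varepsilon,c_0\in(0,1)$ and $C$, depending only on $d$, with the following property. Under Assumption~\ref{ass}, for every $\tX\in\cT_r$ and all noise of level $\nu$,
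\[
\|\tX^{t+1}-\tX\|_F\le\max\Big\{\tfrac12\|\tX^t-\tX\|_F,\ C\sqrt\lambda\,\nu\Big\}.
\]
\end{theorem}

\begin{remark}
Two consequences go beyond Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{On outliers.} In each group, a fraction $c_0/\ln n$ of the indices may carry arbitrary errors. The algorithm does not need to know $\nu$.
\item \textbf{On approximately low-rank tensors.} Fix any tensor $\tX$, and let $\tX_r$ be a best approximation to it in $\cT_r$. By Markov's inequality, $|\mathcal A(\tX-\tX_r)|\le10\|\tX-\tX_r\|_F$ with probability at least $0.99$. Treating this term as noise gives a limiting error of at most $C\lambda\|\tX-\tX_r\|_F$.
\end{itemize}
\end{remark}

The proof is deterministic. Until its last step, no constant depends on $\varepsilon$ or $c_0$. In the next four lemmas, Assumption~\ref{ass} holds, and the data are measurements of a tensor $\tR$ such that
\begin{equation}\label{eq:normalized}
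\tR\in\cT_{2r},\qquad\|\tR\|_F\le1,\qquad\text{the noise has level }\sqrt\eta .
\end{equation}
In a fiber group of mode $i$ and scale $h$, we write $v_j=\tR_{(i)}w_j$ and $y_j=A_jv_j+e_j$.

\begin{lemma}[One round]\label{lem:round}
Consider a round of Algorithm~\ref{alg:span}, and let $x_j=(I-P_U)v_j$ and $x_j^+=(I-P_{U+U'})v_j$. For every matrix $P$ of rank at most $h$ with $\|P\|_2\le1$, and every $\theta\in(0,1]$,
\[
\fr_j\big(|x_j|\le T\text{ and }|Px_j^+|>\theta T\big)\le C\eta/\theta^2 .
\]
\end{lemma}

\begin{proof}
Put $\bar x_j=x_j$ if $|\tilde z_j|\le2T$ and $|x_j|\le4T$, and $\bar x_j=0$ otherwise. Let $\bar X=J^{-1/2}[\bar x_1,\dots,\bar x_J]$, so that $\|\bar X\|_F\le4T$. We first show that
\begin{equation}\label{eq:kyfan}
\|P_V(Q-\bar X)\|_F\le C\sqrt\eta\,T\quad\text{for every subspace $V$ with }\dim V\le h' .
\end{equation}

Apply Definition~\ref{def:emb} to $\tY=\tR\times_i(I-P_U)$ and to an orthonormal basis $W$ of $U+V$, padded with zero columns. Call $j$ good if it is not corrupted, $\Delta_j\le1/10$, and $|e_j|\le T/10$. Since $T\ge1$, all but a fraction $111\eta$ of the indices are good.

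Let $j$ be good, and put $\mu_j=\max\{1,|x_j|\}$. Any unit vector $u\in U$ is orthogonal to $x_j$, so $|\langle A_ju,A_jx_j\rangle|\le\Delta_j\mu_j$. Also $|A_ju|^2\ge0.9$. Hence the projection of $A_jx_j$ onto $A_jU$ has norm at most $1.1\Delta_j\mu_j$. As $A_j(v_j-x_j)\in A_jU$, we obtain
\[
|\tilde z_j-A_jx_j|\le1.1\Delta_j\mu_j+|e_j|,\qquad\big||A_jx_j|^2-|x_j|^2\big|\le\Delta_j\mu_j^2 .
\]
It follows that a good index is kept if $|x_j|\le T$, and is trimmed if $|x_j|>4T$. If it is trimmed, then $z_j=0$ and $\bar x_j=0$. If it is kept, then $\bar x_j=x_j$ and $\mu_j\le4T$, so
\[
|P_V(A_j^Tz_j-\bar x_j)|\le\|A_jP_V\|_2\,|z_j-A_jx_j|+\Delta_j\mu_j\le9\Delta_jT+2|e_j| .
\]
For an index that is not good, the left side is at most $2T\sqrt{1+\Delta_j}+4T$. Square these bounds and average them, using $\Delta_j^2\le\Delta_j$ for good indices. This gives \eqref{eq:kyfan}.

Taking for $V$ the span of the $h'$ leading left singular vectors of $Q$ gives $\sigma_{h'+1}(Q)\le CT/\sqrt{h'}$. Now let $P'=P(I-P_{U+U'})$. It has rank at most $h$, and $P'=P'(I-P_{U'})$. By \eqref{eq:kyfan} with $V$ the row space of $P'$,
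\[
\|P'\bar X\|_F\le2\sqrt h\,\sigma_{h'+1}(Q)+C\sqrt\eta\,T\le C\sqrt\eta\,T .
\]
For good $j$ with $|x_j|\le T$, we have $P'\bar x_j=Px_j^+$. Markov's inequality finishes the proof.
\end{proof}

The bound in Lemma~\ref{lem:round} does not depend on how many indices have $|x_j|>T$. This is what trimming provides. As a result, the losses of successive rounds add up rather than multiply.

\begin{lemma}[One scale]\label{lem:scale}
Let $U$ be the output of Algorithm~\ref{alg:span}. For every $P$ of rank at most $h$ with $\|P\|_2\le1$, and every $\xi\in(0,1]$,
\[
\fr_j\big(|P(I-P_U)v_j|>\xi\big)\le\beta+C\eta(\lambda+\xi^{-2}).
\]
\end{lemma}

\begin{proof}
Let $V$ be the span of the $h$ leading left singular vectors of $\tR_{(i)}$, and put $v_j'=(I-P_V)v_j$. The matrix $(I-P_V)\tR_{(i)}$ belongs to $\cZ_h$. So $|v_j'|\le\tau$ outside a fraction $\beta$ of the indices, and we discard that fraction.

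In the first round, $|x_j|\le|w_j|\le T$ for all $j$. In any round, let $P_0$ be the projection onto the image of $V$ under $I-P_{U+U'}$. Then $P_0$ has rank at most $h$, and
\[
|x_j^+|\le|P_0x_j^+|+|v_j'|\le|P_0x_j^+|+T/4 .
\]
Apply Lemma~\ref{lem:round} to $P_0$ with $\theta=1/4$. After discarding a further fraction $C\eta$, the bound $|x_j|\le T$ implies $|x_j^+|\le T/2$. After $N\le C\lambda$ rounds, all remaining indices have $|x_j|\le4\tau$. In the last round, apply Lemma~\ref{lem:round} to $P$ with $\theta=\xi/(4\tau)$.
\end{proof}

\begin{lemma}[All scales]\label{lem:spaces}
If $c_0\le c\varepsilon^2$, then $U_i=\sum_hU_{i,h}$ satisfies $\|(I-P_{U_i})\tR_{(i)}\|_F\le\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that $Y=(I-P_{U_i})\tR_{(i)}$ has $\|Y\|_F>\varepsilon$. Divide its singular values into the ranges $\{h,\dots,2h-1\}$ with $h\in\cD$. There are at most $3\lambda$ ranges. Choose one with the largest sum of squares, let $P$ project onto the corresponding left singular vectors, and put $Z=PY$. Then $\|Z\|_F>\varepsilon/\sqrt{3\lambda}$. If $h\ge2$, the choice of the range gives
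\[
\|Z\|_2^2=\sigma_h(Y)^2\le\frac2h\sum_{h/2\le l<h}\sigma_l(Y)^2\le\frac2h\|Z\|_F^2 ,
\]
and for $h=1$ the resulting inequality is trivial. So $Z/\|Z\|_F\in\cZ_h$.

By regularity of the group at scale $h$, a fraction at least $\alpha$ of its indices have $|Zw_j|>\xi:=\alpha\varepsilon/\sqrt{3\lambda}$. On the other hand, $Zw_j=P(I-P_{U_i})(I-P_{U_{i,h}})v_j$. Lemma~\ref{lem:scale}, applied to $P(I-P_{U_i})$, now gives $\alpha\le\beta+Cc_0/\varepsilon^2$. This is false when $c_0/\varepsilon^2$ is small enough.
\end{proof}

\begin{lemma}[The core]\label{lem:core}
Suppose that $\eta\le\beta$, and that $\dim U_i\le s_*$ and $\|(I-P_{U_i})\tR_{(i)}\|_F\le\varepsilon$ for all $i$. Then the output of Algorithm~\ref{alg:core} satisfies $\|\hat u-\tR\|_F\le C(\varepsilon+\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $u^*=P_{\mathcal L}\tR$. Then $|u^*|\le1$, $\tR-u^*\in\cT_{4r}$, and $\|\tR-u^*\|_F\le\sqrt d\,\varepsilon$. This settles the case $p=0$. For $p\ge1$, we claim that
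\begin{equation}\label{eq:weights}
\avg_j(1-\omega_j)\le2\beta,\qquad\avg_j\omega_jf_jf_j^T\preceq3\tau^2I .
\end{equation}
The matrices $p^{-1/2}P_{\mathcal L}$ and $\Sigma^{1/2}P_{\mathcal L}$ lie in $\cZ(d,s_*)$. By regularity, each $E_l$ omits at most $2\beta J$ indices, which gives the first bound. Each increment $D$ of $H$ satisfies $0\preceq D\preceq I$ and $\operatorname{tr}(\Sigma D)\le1/p$. The Golden--Thompson inequality and $e^D\preceq I+2D$ give
\[
\operatorname{tr}e^{H+D}\le\operatorname{tr}(e^He^D)\le(1+2/p)\operatorname{tr}e^H .
\]
So the final $H$ has $\|H\|_2\le\ln p+2l_0/p\le3l_0/p$. Since $\avg_j\omega_jf_jf_j^T=\tau^2pH/l_0$, the second bound follows.

Next, $y_j-\langle f_j,u^*\rangle=\langle a_j,\tR-u^*\rangle+e_j$, and $4r\le s_*$. By regularity and Markov's inequality, this quantity has absolute value at most
\[
\xi:=\tau\sqrt d\,\varepsilon+\sqrt{\eta/\beta}
\]
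outside a set $E$ of at most $3\beta J$ indices. Let $u=\hat u-u^*$ and $b_j=|\langle f_j,u\rangle|$. The triangle inequality gives
\[
\varepsilon\ge\Phi(\hat u)-\Phi(u^*)\ge\avg_j\omega_jb_j-2\avg_j\omega_jb_j1_E(j)-2\xi .
\]
By regularity and \eqref{eq:weights}, the first average is at least $\alpha(\alpha-2\beta)|u|\ge\frac34\alpha^2|u|$. By Cauchy--Schwarz and \eqref{eq:weights}, the second is at most $3\tau\sqrt\beta\,|u|\le\frac18\alpha^2|u|$. Hence $|u|\le2(\varepsilon+2\xi)/\alpha^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\tR=\tX-\tX^t$ and $\nu'=\nu/\sqrt\beta$. We require $c_0\le\alpha^2\beta/4$, so that $\eta\le\alpha^2\beta/4$. In the core group, $|e_j|\le\nu'$ outside a fraction $2\beta$ of the indices. By regularity, $|y_j|>\tau\|\tR\|_F+\nu'$ on a fraction at most $3\beta\le\alpha/2$. Likewise, $|y_j|\ge\alpha\|\tR\|_F-\nu'$ on a fraction at least $\alpha-2\beta>\alpha/2$. Therefore
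\begin{equation}\label{eq:rho}
\alpha\|\tR\|_F-\nu'\le\alpha\rho/2\le\tau\|\tR\|_F+\nu' .
\end{equation}

Suppose first that $\|\tR\|_F>\nu/\sqrt\eta$. Then $\nu'\le\alpha\|\tR\|_F/2$, and \eqref{eq:rho} gives $\|\tR\|_F\le\rho\le C\|\tR\|_F$. So the data $y_j/\rho$ satisfy \eqref{eq:normalized} for the tensor $\tR/\rho$. If $c_0\le c\varepsilon^2$, Lemmas~\ref{lem:spaces} and \ref{lem:core} give
\[
\|\hat\tR-\tR\|_F\le C(\varepsilon+\sqrt{c_0})\|\tR\|_F .
\]
Choose $\varepsilon$, and then $c_0$, so small that the factor on the right is at most $1/(2+2\sqrt d)$. By \eqref{eq:hosvd}, $\|\tX^{t+1}-\tX\|_F\le\|\tR\|_F/2$.

Suppose now that $\|\tR\|_F\le\nu/\sqrt\eta$. We always have $\|\hat\tR\|_F\le\rho$. So \eqref{eq:hosvd} and \eqref{eq:rho} give
\[
\|\tX^{t+1}-\tX\|_F\le(1+\sqrt d)(\rho+\|\tR\|_F)\le C\nu/\sqrt\eta=C\sqrt{\lambda/c_0}\;\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
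Take $c_0$ from Theorem~\ref{thm:alg}. By Theorem~\ref{thm:geometry}, Assumption~\ref{ass} holds with probability at least $1-C/n$, and this event does not involve $\tX$ or $e$. Undoing the scaling of $\mathcal A$ turns $e$ into noise of level $\sqrt\Gamma\,|e|\le C\sqrt\lambda\,|e|$. The error bound follows by iterating Theorem~\ref{thm:alg}. The sizes and costs were computed in Sections~\ref{sec:construct} and \ref{sec:cost}.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that uniform, stable recovery of low-rank tensors is compatible with a nearly optimal number of measurements and with time and memory nearly linear in $n$. TensorRIP plays no role in the argument. It is enough that, for each tensor, most measurements behave well, because trimming limits the influence of the others.

Several questions remain. For face-splitting measurements our count can exceed the optimal one by a factor $r$, or $\sqrt r$ when $d=3$, and we do not know whether an efficient decoder can avoid this loss. Our theorem concerns designed operators and a new algorithm, so it does not settle the convergence of TrimTIHT or KaczTIHT \cite{sr} on independent face-splitting rows. Finally, the result is asymptotic. The constants and the powers of $r$ and $\ln n$ in the running time are large, the time is sublinear in $n^d$ only for $r$ up to a small power of $n$, and we report no experiments. A version whose cost is close to linear in $nr+r^d$ would be of practical interest.

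\end{document}
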